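# Incentive Stackelberg Mean-payoff Games with Hidden Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an incentive equilibrium, a leader assigns strategies to her followers and pays them for compliance. This presupposes that she can see what they do. We study turn-based stochastic mean-payoff games in which she sees the vertices that are visited, but not the actions that led to them. As in the original model, the assigned strategies are pure, payments are non-negative, and no follower may gain anything by deviating. We assume that the arena is *regular*: no follower can replace an action by a mixture with the same successor distribution and a higher reward for him. This always holds when the rewards are on the edges.

We show that the leader's optimal payoff can be approximated to any precision in exponential time, and that subgame perfect profiles come arbitrarily close to it. This holds for any number of followers, with no irreducibility or stopping assumption. The bound is tight: approximation is EXPTIME-complete, already for one follower.

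## 1 Introduction

Multi-player mean-payoff games model rational components that jointly steer a system for an unbounded time. Gupta, Krishna Deepak, Padarthi, Schewe and Trivedi [11] added a controller, the leader, who may share her payoff with the other players. Their solution rests on a simple rule. A follower complies if his reward and incentive together match what he could secure against all other players. The leader can enforce this rule because she notices each deviation at once.

A controller often sees only the noisy effects of what a component does. A bad outcome may then be due to a deviation or to bad luck. Contract theory calls this *moral hazard*. We ask whether the leader's best long-run payoff can still be computed. Two examples show that neither the rule nor the existence theorem of [11] survives.

**Example 1.** A follower chooses once between *work* and *shirk*. These lead to the sink *good* with probability 2/3 and 1/3, respectively, and otherwise to the sink *bad*. The rewards (leader, follower) are $(4,0)$ in *good* and $(0,1)$ in *bad*.

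The follower can secure 2/3. If the leader sees his action, she buys *work* for 1/3 and obtains 7/3. If she sees only the sink, she must pay at least 1 in *good*. Her best payoff is then 2, and the follower receives 1, which is more than he can secure.

**Example 2.** Now let *good* and *bad* be vertices of the leader. In both, she can restart the game or dismiss the follower by moving to a sink. The follower earns 1 whenever he shirks, the leader earns 1 whenever she is in *good*, and all other rewards are 0. Her payoff is at most 1/3.

Suppose she asks for work, pays nothing, and dismisses him if, after some round $j\ge j_0$, the share of good outcomes is below $2/3-j^{-1/3}$. Every strategy then gives him mean payoff 0, so he complies. Her payoff tends to 1/3 as $j_0$ grows.

To obtain exactly 1/3, she must never dismiss him, because every finite sequence of outcomes has positive probability. She must also leave him with payoff 0. He would then shirk forever, so no optimal profile exists.

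In general, the leader has to combine bonuses, statistical tests and irreversible punishments for several followers at once. There is no discount factor and no horizon to limit the length of the histories that matter.

***Related Work.*** Incentive equilibria for mean-payoff games were introduced in [11], where their decision problem is shown to be NP-complete on deterministic arenas. For stochastic arenas, Ummels and Wojtczak [22] proved that the constrained existence of pure Nash equilibria is undecidable. Brice, Henzinger and Thejaswini [5] solve an approximate version in exponential time and prove it PSPACE-hard. They treat concurrent games, but assume observed actions and almost sure stopping, and they relax stability by $\varepsilon$. Gan and Majumdar [8] approximate optimal correlated equilibria under discounting.

For hidden actions, the closest algorithmic result is that of Bollini et al. [3]. They approximate optimal history-dependent randomised contracts for one agent and a finite horizon; see also [14]. Statistical tests for undiscounted repeated moral hazard go back to Radner [19] and to Rubinstein and Yaari [20]. For stochastic games with imperfect public monitoring, the limit payoffs of patient players are characterised in [7,13], under assumptions such as irreducibility that make the initial state irrelevant.

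We borrow several tools. Promised payoffs as a state variable come from [1,21], and the one-step bonus problem from [10]. Alon et al. [2] showed by a minimax argument that an unlikely event can be blamed on the right player; we use an explicit martingale form of their theorem for turn-based play. Smoothing a value function to bound a discretisation error follows Krylov [16]. The lower bound combines a theorem of Goldwasser, Kalai and Rothblum [9] with the counter encoding of countdown games [15].

***Contributions.*** For regular turn-based arenas and pure assigned strategies, we show that approximating the leader's value is EXPTIME-complete (Theorems 2 and 3). The profiles that approach this value are exactly stable and subgame perfect. They consist of a probation period of bounded length, followed by a long-run regime under statistical review.

The main step is Theorem 1: promises with polynomially many bits suffice, although a profile may adjust its promises infinitely often and by arbitrarily small amounts.

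***Organisation.*** Section 2 defines the model. Section 3 reduces it to a finite decision process, and Section 4 settles the complexity. Section 5 discusses the limits of the result.

## 2 Incentive equilibrium with hidden actions

**Definition 1 (Arena).** An arena $\mathcal G$ consists of

- a set $P=\{l\}\cup F$ of players, with a leader $l$ and $k=|F|\ge1$ followers;
- a set $V$ of $n$ vertices, partitioned into sets $(V_p)_{p\in P}$, with an initial vertex $v_0$;
- pairwise disjoint, finite, non-empty sets $A(v)$ of actions, for $v\in V$;
- for each action $a$, a distribution $\mu_a$ on $V$ and a reward $r_p(a)$ for each player $p$.

All numbers are rational and given in binary. The arena is *regular* if, for every follower $p$, vertex $v\in V_p$, action $a\in A(v)$ and distribution $\alpha$ on $A(v)$,
$$\sum_b\alpha_b\mu_b=\mu_a\quad\text{implies}\quad\sum_b\alpha_b r_p(b)\le r_p(a).$$

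Regularity is the usual implementability condition of contract theory [12]. It holds if the rewards are expectations of edge rewards, as in [11]. It also holds, for arbitrary hidden costs, if the distributions at each follower vertex are linearly independent. **All arenas in this paper are regular.** We write $\operatorname{supp}a$ for the support of $\mu_a$.

A *history* is a finite sequence $h$ of vertices that starts in $v_0$. Histories do not record actions. A *plan* $\sigma$ assigns an action $\sigma(h)\in A(\mathsf{last}(h))$ to every history, and so prescribes a pure strategy to every player. A *deviation* of a follower is any randomised strategy for him, which may depend on the history and on his own earlier actions. The other players continue to follow $\sigma$.

An *incentive* for follower $p$ is a function $\iota_p$ from histories to $\mathbb R_{\ge0}$. For a play $\pi$ with actions $a_0,a_1,\dots$ and histories $h_t=v_0\dots v_t$, put
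$$r_p(\pi)=\liminf_{t\to\infty}\frac1t\sum_{i<t}r_p(a_i),\qquad \iota_p(\pi)=\liminf_{t\to\infty}\frac1t\sum_{i<t}\iota_p(h_i).$$

**Definition 2 (Incentive Equilibria).** A pair $(\sigma,\iota)$ is an *incentive strategy profile* (ISP) if no follower $p$ can increase the expectation of $r_p+\iota_p$ by a deviation. It is *subgame perfect* if this holds from every history. The leader's payoff is $\mathbb E_\sigma[r_l-\sum_{p\in F}\iota_p]$, and $\operatorname{val}(\mathcal G)$ is its supremum over all ISPs. An ISP that comes within $\varepsilon$ of $\operatorname{val}(\mathcal G)$ is an *$\varepsilon$-incentive equilibrium*.

*Threat values.* Let $\theta_p(v)$ be the value of the zero-sum game in which follower $p$ maximises the expectation of $r_p$ and all other players minimise it. Both sides have pure positional strategies that are optimal from every vertex [17]. Together they form the *punishment plan* $\sigma^p$. Thus $p$ can secure $\theta_p(v)$ from $v$ against every plan, and he cannot obtain more against $\sigma^p$. Moreover,
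$$\theta_p(v)=\mu_{\sigma^p(v)}\cdot\theta_p\ \text{ for all }v,\qquad \theta_p(v)\ge\mu_b\cdot\theta_p\ \text{ for }v\in V_p,\ b\in A(v).\tag{1}$$
We write $\theta(v)=(\theta_p(v))_{p\in F}$.

*End components.* An *end component* is a non-empty set $C$ of actions whose successors all have an action in $C$ and whose graph is strongly connected. A *flow* on $C$ is a distribution $\varphi$ on $C$ with $\sum_{a\in A(v)}\varphi(a)=\sum_a\varphi(a)\mu_a(v)$ for all $v$. Put $r_p(\varphi)=\sum_a\varphi(a)r_p(a)$.

Under any plan, almost surely, the actions played infinitely often form an end component, and every limit point of the empirical action frequencies is a flow on it [4,6].

*Incentive equilibria vs. leader equilibria.* Payments are essential for our results.

**Proposition 1.** If all incentives are required to be 0, no algorithm approximates the leader's value within 1/3.

*Proof.* It is undecidable whether a turn-based stochastic game with terminal payoffs in $\{0,1\}$ has a pure Nash equilibrium in which player 0 receives 1 [22]. Make all its players followers. Add an initial vertex at which player 0 either enters the game or moves to a new sink with reward 1 for him. A new leader earns 1 per step inside the game and 0 in the new sink. Her value is 1 if the equilibrium exists, and 0 otherwise. ∎

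## 3 Existence and construction

After a common affine transformation, we may assume throughout this section that all rewards lie in $[0,1]$. We first define a decision process whose states record a promise to each follower. We then turn its policies into subgame perfect ISPs, and finally show that no ISP does much better.

### 3.1 Promises

For a follower $p$ and an action $a\in A(v)$ with $v\in V_p$, let $\mathcal Q_p(a)$ be the polytope of all distributions of the form
$$\mu_a+\sum_{b\in A(v)}c_b(\mu_b-\mu_a),\qquad c_b\ge0 .$$
These are the deviations of $p$, amplified as far as the simplex allows. If $v\notin V_p$, let $\mathcal Q_p(a)=\{\mu_a\}$. For $z\in\mathbb R^V$, put $M_p(a,z)=\max_{Q\in\mathcal Q_p(a)}Q\cdot z$.

**Lemma 1.** If $v\in V_p$ and $a\in A(v)$, then
$$M_p(a,z)=\min\{\mu_a\cdot y:\ y\ge z,\ \ \mu_b\cdot y\le\mu_a\cdot y\text{ for all }b\in A(v)\}.$$

*Proof.* The linear program is feasible, by taking $y$ constant, and bounded below. Use multipliers $Q\ge0$ for $y\ge z$ and $c_b\ge0$ for the other constraints. The dual maximises $Q\cdot z$ subject to $Q=\mu_a+\sum_bc_b(\mu_b-\mu_a)$. ∎

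Fix a rational $\gamma\in(0,1]$ that bounds from below every positive coordinate of every $\mu_a$ and of every extreme point of every $\mathcal Q_p(a)$. These extreme points are images of vertices of rational polyhedra of polynomial size. We can therefore take $\gamma\ge2^{-\mathrm{poly}(|\mathcal G|)}$.

**Definition 3 (Promise Process).** A *configuration* is a pair $(v,x)$, where the *promise* $x\in\mathbb R^F$ satisfies $x\ge\theta(v)$. Three kinds of move are available in $(v,x)$.

1. **Step.** Choose $a\in A(v)$ and configurations $(w,x^w)$, for $w\in\operatorname{supp}a$, such that for all $p\in F$ and $Q\in\mathcal Q_p(a)$,
$$\sum_{w\in\operatorname{supp}a}Q(w)x^w_p+\sum_{w\notin\operatorname{supp}a}Q(w)\theta_p(w)\le x_p.\tag{2}$$
The process moves to $(w,x^w)$ with probability $\mu_a(w)$. The *size* of the step is $\max_w\|x^w-x\|_\infty$. A step of size 0 is *flat*. The action $a$ is *flat at $x$* if $(v,x)$ is a configuration that has a flat step with this action.

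2. **Settle.** Choose an end component $C$ through $v$ whose actions are all flat at $x$. Choose flows $(\varphi^p)_{p\in F}$ on $C$ and a vector $u\in[0,1]^P$ with
$$u_q\le r_q(\varphi^p)\quad(q\in P,\ p\in F),\qquad u_p=r_p(\varphi^p)\le x_p\quad(p\in F).$$
The process ends with reward $\sum_{q\in P}u_q$.

3. **Abort.** The process ends with reward $-L$, for a parameter $L$.

A *policy* chooses moves deterministically, depending on the past, and must end almost surely.

A settlement has one flow per follower because different followers may approach their limes inferior at different times.

**Lemma 2.**

(a) A move stays legal if the same vector $d\ge0$ is added to all its promises, or if all their coordinates are truncated at 1. A step stays legal if some $x^w$ is lowered, but not below $\theta(w)$.

(b) Let $a$ with $x^w=x+\Delta^w$ be a step of size $s$ at $(v,x)$. Let $c\ge0$, and let all coordinates of $d$ be at least $(1+c)s/\gamma$. Then $a$ with the promises $x+d+c\Delta^w$ is a step at $(v,x+d)$.

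*Proof.* Part (a) follows from the definition and $\theta_p\le1$.

For (b), we have $x+d+c\Delta^w\ge x^w\ge\theta(w)$. Let $Q$ be an extreme point of $\mathcal Q_p(a)$, with mass $\omega$ outside $\operatorname{supp}a$. Put
$$X=\sum_{w\in\operatorname{supp}a}Q(w)\Delta^w_p,\qquad X'=\sum_{w\notin\operatorname{supp}a}Q(w)(x_p-\theta_p(w)).$$
Condition (2) says $X\le X'$, and we need $cX\le X'+\omega d_p$. If $\omega=0$, then $X'=0$ and the claim holds. Otherwise $\omega\ge\gamma$. As $|X|\le s$, we get $X'+\omega d_p\ge-s+(1+c)s\ge cX$. ∎

In particular, an action that is flat at $x$ is flat at every $x'\ge x$.

Fix a rational $\varepsilon\in(0,1)$ and set
$$L=\frac{(2k+2)k^4}{\varepsilon^2},\quad \rho=\frac{\varepsilon}{8k},\quad K=L\Big(\frac{2k}{\rho}\Big)^3,\quad \beta=\min\Big\{\gamma\rho,\frac{\varepsilon\gamma}{kK}\Big\},$$
$$T=\Big(\frac2\gamma\Big)^n,\quad \lambda=\frac{\varepsilon\gamma\beta^2}{5kT},\quad N=\Big\lceil\frac{2L}{\lambda}\Big\rceil,\quad \frac1\eta=\Big\lceil\frac{k(N+1)}{\varepsilon}\Big\rceil .$$

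The *grid process* is the promise process with all promises restricted to $\{0,\eta,2\eta,\dots,1\}^F$. Only the best settlement in each configuration matters, so this is a finite Markov decision process with final rewards. Adding $L$ makes these rewards non-negative, and aborting is always possible. It therefore has an optimal positional policy, which can be found by linear programming [18]. Let $g_\eta(v,x)$ be its value, and put
$$\operatorname{val}_\eta=\max_x\Big(g_\eta(v_0,x)-\sum_{p\in F}x_p\Big).$$

**Theorem 1.** In a regular arena with rewards in $[0,1]$, some subgame perfect ISP gives the leader at least $\operatorname{val}_\eta-2\varepsilon$, and no ISP gives her more than $\operatorname{val}_\eta+4\varepsilon$.

In particular, subgame perfect $\varepsilon$-incentive equilibria exist for every $\varepsilon>0$. Sections 3.2 and 3.3 prove the two halves of the theorem.

### 3.2 From promises to subgame perfect incentive strategy profiles

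Let $x^*$ attain $\operatorname{val}_\eta$, and fix an optimal policy from $(v_0,x^*)$. With the promise $\mathbf 1=(1,\dots,1)$, all actions are flat, and one can move to an end component and settle. Hence $g_\eta(v_0,x^*)\ge\operatorname{val}_\eta\ge-k$. As final rewards are at most $k+1$, the policy aborts with probability at most $(2k+1)/L$.

Settlements are realised by the following standard lemma, which is proved in Appendix A.

**Lemma 3.** Given flows $(\varphi^p)_{p\in F}$ on an end component $C$, there is a plan from each vertex of $C$ that uses only actions of $C$ and almost surely yields $r_q(\pi)=\min_{p\in F}r_q(\varphi^p)$ for all $q\in P$.

*Scores.* The leader cannot see a follower's rewards, so she needs an observable substitute. Let $p\in F$, $v\in V_p$ and $a\in A(v)$. By regularity, the maximum of $\sum_b\alpha_br_p(b)$ subject to $\alpha\ge0$ and $\sum_b\alpha_b\mu_b=\mu_a$ is $r_p(a)$. By duality there is a vector $\hat r_{p,a}\in\mathbb R^V$ with $\mu_b\cdot\hat r_{p,a}\ge r_p(b)$ for all $b\in A(v)$, with equality for $b=a$. For actions of other players, let $\hat r_{p,a}$ be the constant $r_p(a)$.

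The *score* of $p$ is $S_p(h_t)=\frac1t\sum_{i<t}\hat r_{p,\sigma(h_i)}(v_{i+1})$, with $S_p(h_0)=0$. The strong law for bounded martingale differences gives two facts, from every history:

- under any deviation of $p$, almost surely $r_p(\pi)\le\liminf_tS_p(h_t)$;
- under compliance, the difference between his score and his average reward tends to 0 almost surely.

*The plan.* The plan $\sigma$ has three modes.

- **Probation.** Follow the policy. Raise an *alarm* if it aborts, or if it has not ended by a deadline. The deadline is chosen so that it is missed with probability at most $1/(3L)$.

- **Regime.** When the policy settles, freeze the promise and follow Lemma 3. Under that plan, $\liminf_t S_p(h_t)=u_p$ almost surely for every follower. We can thus choose times $t_1<t_2<\cdots$ such that, with probability at least $1-2^{-j}/(3L)$, every follower $p$ has $S_p\le u_p+1/j$ at some time in $(t_j,t_{j+1}]$. If this test fails, raise an alarm at time $t_{j+1}$.

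- **Punishment.** At an alarm, blame a follower $b$ as specified below, and follow $\sigma^b$ forever. If, before any alarm, the play moves outside the support of the prescribed action, follow $\sigma^b$ forever, where $b$ owns the vertex just left. (If the leader owns it, $b$ is arbitrary.)

Under compliance, an alarm has probability less than $\delta:=(2k+2)/L=\varepsilon^2/k^4$. A history is *active* if it is in probation or in a regime. For active histories and alarm histories, $x(h)\ge\theta(\mathsf{last}(h))$ denotes the current promise. At an active history $h$, the action $\sigma(h)$ and the promises $x(hw)$ form a step.

A follower might try to provoke an alarm in order to have someone else punished. The next lemma shows that a small extra promise covers this gain.

**Lemma 4.** There are a choice of blamed followers and functions $e_p\ge0$ on active and alarm histories such that:

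1. $e_p(v_0)=k\sqrt\delta$;
2. at a vertex of $p$, moves within the prescribed support leave $e_p$ unchanged, and at any other vertex the prescribed action preserves its expectation;
3. $e_p\ge1$ at every alarm for which $p$ is not blamed.

*Proof.* Put $Y(h)=\Pr_\sigma(\text{alarm}\mid h)+\delta-\Pr_\sigma(\text{alarm})$. This does not depend on who is blamed. It is a positive martingale with $Y(v_0)=\delta$, and $Y\ge1$ at alarms.

For $q\in P$, let $\Lambda_q(h_t)$ be the product of the ratios $Y(h_{i+1})/Y(h_i)$ over all $i<t$ with $v_i\in V_q$. Then $\prod_{q\in P}\Lambda_q=Y/\delta$. Define
$$e_p=\sqrt\delta\,\Big(\sum_{q\in F\setminus\{p\}}\Lambda_q+\prod_{q\in P\setminus\{p\}}\Lambda_q\Big).$$
A move changes only the factor $\Lambda_q$ of the owner, and multiplies it by a variable of mean 1. This gives 1 and 2.

At an alarm, blame a follower $b$ with $\Lambda_b\ge\delta^{-1/2}$ if there is one. Then $e_p\ge1$ for all $p\ne b$. Otherwise blame anyone. In that case every follower $p$ has $\prod_{q\ne p}\Lambda_q\ge1/(\delta\Lambda_p)>\delta^{-1/2}$, so again $e_p\ge1$. ∎

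Define $m_p(h)=\min\{1,x_p(h)+e_p(h)\}$ on active histories. From the start of a punishment $\sigma^b$ onwards, put $m_b(h)=\theta_b(\mathsf{last}(h))$, and $m_p(h)=1$ for $p\neq b$. Let the *reference payoff* $c_p(h)$ be $0$ in probation, $u_p$ in a regime, and $S_p(h)$ in a punishment. We write $m_p(h\,\cdot)$ for the vector $(m_p(hw))_{w\in V}$.

**Lemma 5.** For every follower $p$ and history $h$:

(a) $M_p(\sigma(h),m_p(h\,\cdot))\le m_p(h)$.

(b) Under any deviation of $p$ from $h$, almost surely $r_p(\pi)\le\liminf_t c_p(h_t)$ and $r_p(\pi)\le\liminf_t m_p(h_t)$.

(c) Under compliance from $h$, almost surely $c_p(h_t)\to r_p(\pi)$.

*Proof.* (a) The left side is at most 1. During a punishment of $p$, the claim follows from (1) and Lemma 1.

Let $h$ be active. For $w\in\operatorname{supp}\sigma(h)$ we have $m_p(hw)\le x_p(hw)+e_p(hw)$, even if $hw$ is an alarm. Successors outside the support have weight only if $p$ owns $\mathsf{last}(h)$, and then $m_p(hw)=\theta_p(w)$. By (2) and Lemma 4, the left side is at most $x_p(h)+e_p(h)$.

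(b) and (c). Because of the deadline, every play eventually stays in one regime or in one punishment.

If it stays in a regime, it passes all tests. Thus, almost surely, $r_p(\pi)\le\liminf S_p\le u_p\le\min\{1,x_p\}$. Under compliance, $r_p(\pi)=u_p$ by Lemma 3.

In a punishment, the claims about $c_p$ follow from the two facts on scores, because average rewards converge almost surely under a positional plan. The claim about $m_p$ is trivial unless $p$ is punished. In that case the conditional expectation of $r_p(\pi)$, given all vertices and actions up to the arrival in $v_t$, is at most $\theta_p(v_t)$. It converges to $r_p(\pi)$ by Lévy's theorem. ∎

*The incentives.* Fix a follower $p$. We define an account $W$, starting with $W(v_0)=m_p(v_0)$. At a history $h$, let $a=\sigma(h)$. If $p$ owns $\mathsf{last}(h)$, let $y$ be an optimal vector in Lemma 1 for $z=m_p(h\,\cdot)$. Otherwise let $y=m_p(h\,\cdot)$. Put
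$$W(hw)=y(w)+W(h)-\mu_a\cdot y .$$
By Lemma 5(a), $W(hw)-m_p(hw)\ge W(h)-m_p(h)\ge0$.

Thus $W$ is a non-negative martingale under compliance, and a non-negative supermartingale under every deviation of $p$. In both cases it has an almost sure limit $W_\infty$, whose expectation from $h$ is at most $W(h)$. Under compliance this expectation equals $W(h)$. Indeed, $m_p$ is bounded and $W-m_p$ is non-decreasing with bounded expectation, so $W$ is dominated by an integrable variable.

Set $\iota_p(h)=\max\{0,W(h)-c_p(h)\}$. Under any deviation, Lemma 5(b) gives $W_\infty\ge r_p(\pi)$ and
$$\iota_p(\pi)\le\limsup_t\iota_p(h_t)\le W_\infty-r_p(\pi).$$
Under compliance, equality holds by Lemma 5(c). From every history $h$, follower $p$ therefore obtains $W(h)$ by complying and at most $W(h)$ by deviating. So $(\sigma,\iota)$ is a subgame perfect ISP.

The leader receives $\mathbb E_\sigma[\sum_{q\in P}r_q]-\sum_{p\in F}m_p(v_0)$. Unless the deadline is missed or a test fails, $\sum_q r_q(\pi)$ is almost surely at least the final reward of the policy. The first term is thus at least $g_\eta(v_0,x^*)-(k+1)/L$. The second is at most $\sum_px^*_p+k^2\sqrt\delta=\sum_px_p^*+\varepsilon$. As $(k+1)/L\le\varepsilon$, the first half of Theorem 1 follows. ∎

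### 3.3 From incentive strategy profiles to bounded precision

Fix an ISP $(\sigma,\iota)$ in which the leader's payoff is finite. For histories of positive probability, put $x_p(h)=\min\{1,\mathbb E_\sigma[r_p+\iota_p\mid h]\}$. Write $x_t=x(h_t)$.

**Lemma 6.** At each such history, $\sigma(h)$ and the promises $x(hw)$ form a step at $(\mathsf{last}(h),x(h))$. Almost surely, $x_t$ converges to a vector $x_\infty$ with $r_p(\pi)\le x_{\infty,p}$ for all $p\in F$. The leader's payoff is at most $\mathbb E_\sigma[\sum_{q\in P}r_q]-\sum_{p\in F}x_{0,p}$.

*Proof.* Let $U(h)=\mathbb E_\sigma[r_p+\iota_p\mid h]$ and $a=\sigma(h)$. As incentives are non-negative, $U(h)\ge\theta_p(\mathsf{last}(h))$. Let $y(w)=U(hw)$ on $\operatorname{supp}a$, and $y(w)=\theta_p(w)$ elsewhere. Then $\mu_a\cdot y=U(h)$.

Suppose $p$ owns $\mathsf{last}(h)$. He can play any action $b$, then comply if the successor is in $\operatorname{supp}a$, and secure his threat value otherwise. A single reward does not affect a mean payoff, so this yields at least $\mu_b\cdot y$. Hence $\mu_b\cdot y\le\mu_a\cdot y$, and Lemma 1 gives $M_p(a,y)\le U(h)$. At other vertices this inequality is trivial. Now truncate at 1, using Lemma 2(a).

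The second claim follows from Lévy's theorem. The third holds because the overall payoffs of all players add up to $\sum_q r_q$. ∎

We cannot simply round these promises, since rounding errors would accumulate without bound. We first show that a small fee on every non-flat step costs little.

Let $g(v,x)$ be the value of the unrestricted promise process when each non-flat step costs $\lambda$. Put $g=-L$ on pairs that are not configurations. Then $|g|\le L$, and $g$ is monotone in $x$ by Lemma 2(a). Every step satisfies
$$\sum_w\mu_a(w)g(w,x^w)\le g(v,x)+\lambda,\tag{3}$$
and for a flat step the term $\lambda$ can be omitted. By considering a vertex of minimal value, we obtain:

(∗) If all actions of an end component are flat at $x$, then $g(\cdot,x)$ is constant on its vertices.

**Lemma 7.** $\mathbb E_\sigma[\sum_{q\in P}r_q]\le g(v_0,x_0+8\rho\mathbf 1)+2\varepsilon$.

*Proof.* **Smoothing.** Let $D\in[4\rho,8\rho]^F$ be the sum of four independent vectors, each uniform on $[\rho,2\rho]^F$. Put $G(v,x)=\mathbb E\,g(v,x+D)$. This is well defined, as monotone functions are Lebesgue measurable, and it is monotone in $x$.

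Averaging over a cube makes a bounded function continuous. Each further averaging adds one derivative: a partial derivative is the difference of the averages over two opposite faces, divided by $\rho$. Hence $G(v,\cdot)$ is $C^3$. Its third derivative in any direction $z$ with $\|z\|_\infty\le1$ is at most $L(2k/\rho)^3=K$ in absolute value.

Write $G_t=G(v_t,x_t)$. By Lemma 2(a) and (3), every step satisfies
$$\mathbb E[G_{t+1}\mid h_t]\le G_t+\lambda.\tag{4}$$
We use (4) for a bounded expected number of steps, and prove a better bound for the rest.

**Large steps and phases.** Since $\mu_a\in\mathcal Q_p(a)$, each coordinate of $x_t$ is a supermartingale in $[0,1]$. Let $\Psi_t=\|\mathbf 1-x_t\|_2^2\in[0,k]$. For bounded stopping times $\tau\le\tau'$, expanding the square gives
$$\mathbb E\|x_{\tau'}-x_\tau\|_2^2\le\mathbb E[\Psi_{\tau'}-\Psi_\tau].\tag{5}$$
Let $s_t$ be the size of the step at $h_t$. Then $\gamma s_t^2\le\mathbb E[\|x_{t+1}-x_t\|_2^2\mid h_t]$, so
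$$\mathbb E\sum_ts_t^2\le k/\gamma.\tag{6}$$
Call a step *large* if $s_t>\beta$, and *small* otherwise. The expected number of large steps is at most $B:=k/(\gamma\beta^2)$.

Divide the play into *phases*. A phase that starts at time $\tau$ ends with the first step $t\ge\tau$ that is large or has $\|x_{t+1}-x_\tau\|_\infty>\rho$. By (5), the expected number of phases is at most $1+B+k/\rho^2\le3B$.

For the phase that starts at $\tau$, let $E$ be the set of actions that are flat at $x_\tau+2\rho\mathbf 1$. By Lemma 2(b) with $c=0$, the action of a small step at time $t$ is flat at $x_t+\rho\mathbf 1$. All small steps of the phase therefore use actions of $E$. Call a small step *inner* if its action lies in an end component contained in $E$, and *transient* otherwise.

**Transient steps are few.** Partition $V$ into *classes*: the vertex sets of the maximal end components in $E$, and the remaining singletons. Call an action of $E$ *loose* if it lies in no end component in $E$.

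Every non-empty set $\mathcal R$ of classes contains a class all of whose loose actions have a successor outside $\bigcup\mathcal R$. Otherwise, pick in each class of $\mathcal R$ a loose action that stays in $\bigcup\mathcal R$, and add the actions of the maximal end components of these classes. A bottom strongly connected component of the resulting graph is an end component with a loose action, which is impossible.

By removing classes one at a time, we can thus give them ranks in $\{0,\dots,n-1\}$ such that every loose action has a successor of lower rank. Consider the potential $(\gamma/2)^{\operatorname{rank}(v_t)}\in(0,1]$. Inner steps preserve it. A transient step at least doubles it in expectation, and so increases it by at least $1/T$ in expectation.

Stop at the end of the phase, or just before its large step if it has one. Conditionally on its start, a phase then has at most $T$ transient steps in expectation. The whole play has at most $3BT$ in expectation.

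**Inner steps are cheap.** Consider an inner step at $(v,x)=(v_t,x_t)$ with action $a$. If it is flat, $G$ does not increase in expectation. Otherwise put $z^w=(x^w-x)/s_t$.

For $0\le s\le\beta$ we have $x+sz^w+D\ge x_\tau+2\rho\mathbf 1$. So (∗) gives $G(w,x+sz^w)=G(v,x+sz^w)$ for all $w\in\operatorname{supp}a$. Define
$$f(s)=\sum_w\mu_a(w)\,G(v,x+sz^w)-G(v,x).$$
Then $\mathbb E[G_{t+1}\mid h_t]-G_t=f(s_t)$. The function $f$ has three properties.

- $f(0)=0$ and $|f'''|\le K$.
- $f'(0)=\nabla G(v,x)\cdot\sum_w\mu_a(w)z^w\le0$, because $G$ is monotone and the promises are supermartingales.
- $f(\beta)\le\lambda$. Since $4\rho\ge(s_t+\beta)/\gamma$, Lemma 2(b) applies with $c=\beta/s_t$ and $d=D$. Apply (3) to the resulting step and average over $D$.

Let $c_1=f'(0)$ and $c_2=f''(0)/2$. Taylor's theorem at $\beta$ gives $c_1\beta+c_2\beta^2\le\lambda+K\beta^3/6$. For $0\le s\le\beta$ we have $c_1s\le c_1s^2/\beta$, as $c_1\le0$. Hence
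$$f(s)\le\frac{s^2}{\beta^2}\,(c_1\beta+c_2\beta^2)+\frac{Ks^3}{6}\le s^2\Big(\frac{\lambda}{\beta^2}+\frac{K\beta}{3}\Big).$$

Use this bound and (6) for the inner steps, and (4) for all others. For every $t$,
$$\mathbb E\,G_t-G_0\le\lambda(B+3BT)+\frac k\gamma\Big(\frac{\lambda}{\beta^2}+\frac{K\beta}3\Big)\le5\lambda BT+\frac\varepsilon3\le2\varepsilon.\tag{7}$$

**The limit.** Almost surely, $x_t\to x_\infty$, only finitely many steps are large, and the actions played infinitely often form an end component $C$. Each action of $C$ occurs in arbitrarily late small steps, so it is flat at $x_\infty+2\rho\mathbf 1$.

For each follower $p$, take a sequence of times along which his average reward tends to $r_p(\pi)$ and the action frequencies converge. Their limit is a flow $\varphi^p$ on $C$. It satisfies $r_p(\varphi^p)=r_p(\pi)\le x_{\infty,p}$, and $r_q(\varphi^p)\ge r_q(\pi)$ for all $q\in P$.

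For all large $t$, the vertex $v_t$ belongs to $C$, and $x_t+D\ge x_\infty+2\rho\mathbf 1$ for every value of $D$. It is then legal to settle at $(v_t,x_t+D)$ with $u_q=r_q(\pi)$. Thus $G_t\ge\sum_qr_q(\pi)$ for all large $t$.

Fatou's lemma and (7) give $\mathbb E\sum_qr_q\le G_0+2\varepsilon$. Finally, $G_0\le g(v_0,x_0+8\rho\mathbf 1)$ by monotonicity. ∎

**Lemma 8.** For every configuration $(v_0,y)$, we have $g(v_0,y)-\sum_py_p\le\operatorname{val}_\eta+\varepsilon$.

*Proof.* Take a policy from $(v_0,y)$. Make it abort in place of its $(N+1)$-th non-flat step, and drop the fees. No run loses by this, because a run with more than $N$ non-flat steps had net reward at most $k+1-2L\le-L$.

Let $\lceil x\rceil$ denote $x$ rounded up coordinatewise to multiples of $\eta$. Replace a promise $x$ that is held after $j\le N$ non-flat steps by $\lceil x\rceil+(N-j)\eta\mathbf 1$. This adds a vector $d\ge(N-j)\eta\mathbf 1$ to $x$. At a non-flat step, the new successor promises lie between $x^w$ and $x^w+d$. By Lemma 2(a), all moves stay legal, also after truncation at 1.

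The result is a policy of the grid process. Its initial promise exceeds $y$ by at most $(N+1)\eta\le\varepsilon/k$ in each coordinate. ∎

To finish the proof of Theorem 1, let $y=x_0+8\rho\mathbf 1$, so that $\sum_py_p=\sum_px_{0,p}+\varepsilon$. By Lemmas 6 and 7, the leader's payoff is at most $g(v_0,y)-\sum_py_p+3\varepsilon$. By Lemma 8, this is at most $\operatorname{val}_\eta+4\varepsilon$. ∎

## 4 Complexity

**Theorem 2.** Given a regular arena $\mathcal G$ and a rational $\varepsilon>0$ in binary, a number within $\varepsilon$ of $\operatorname{val}(\mathcal G)$ can be computed in exponential time. For a fixed arena, the time is polynomial in $1/\varepsilon$ and the length of $\varepsilon$.

*Proof.* Normalise the rewards, scale the precision accordingly, and divide it by 4. The parameters of Section 3 satisfy $1/\eta\le2^{\mathrm{poly}(|\mathcal G|)}\varepsilon^{-O(1)}$. The threat values can be found by enumerating positional strategies.

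The grid process has at most $n(1+1/\eta)^k$ configurations. Each has at most $(1+1/\eta)^{kn}$ candidate steps per action, and Lemma 1 checks each candidate by linear programs. The best settlement is found by solving one linear program per end component. A final linear program yields $g_\eta$, and hence $\operatorname{val}_\eta$. Theorem 1 gives the error bound. ∎

On deterministic arenas, fixing the number of players reduces the problem to two-player mean-payoff games [11]. With hidden actions, one follower already causes the full complexity.

**Theorem 3.** Distinguishing regular arenas with $\operatorname{val}(\mathcal G)\ge0.9$ from those with $\operatorname{val}(\mathcal G)\le0.7$ is EXPTIME-complete, where rewards are arbitrary rationals in binary. Hardness holds with one follower and with non-zero rewards only in sinks.

Membership follows from Theorem 2. Hardness is proved in Appendix B.

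## 5 Discussion

The leader's long-run value remains computable to any precision when she cannot observe her followers' actions. Two properties of payments make this possible. A promise can always be raised at a cost equal to the increase, which permits smoothing and rounding. Payments also keep the followers compliant during punishments that are triggered by bad luck. By Proposition 1, no such algorithm exists when payments are forbidden.

The proof uses turn-based play to attribute unlikely events to individual followers, and regularity to bound hidden rewards by observable scores. It does not cover simultaneous moves, randomised or private recommendations, or the exact comparison of $\operatorname{val}(\mathcal G)$ with a threshold.

## Appendix

### A From flows to a plan

*Proof of Lemma 3.* Similar constructions appear in [4,11]. Let $\psi$ be a rational flow that is positive on all of $C$. At each vertex, cycle through a fixed list in which the actions occur in proportion to $\psi$. Almost surely, every limit point of the action frequencies is a flow with these proportions at each vertex. The proportions define an irreducible Markov chain, so $\psi$ is the only such flow. The frequencies therefore converge to $\psi$.

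Positive rational flows are dense among the flows on $C$. Choose such flows $\psi_j$ within $1/j$ of $\varphi^{p_j}$, where $p_1,p_2,\dots$ cycles through $F$. Choose $b_j$ such that, from every vertex of $C$ and with probability at least $1-2^{-j}$, the plan for $\psi_j$ has frequencies within $1/j$ of $\psi_j$ at all times from $b_j$ on.

Play these plans in consecutive blocks of lengths $\ell_j\ge j(b_j+b_{j+1}+\ell_1+\dots+\ell_{j-1})$. By the Borel–Cantelli lemma, almost surely all but finitely many blocks meet their frequency bound.

The ends of the blocks show that every $\varphi^p$ is a limit point of the overall frequencies. During block $j+1$, the blocks before $j$ are negligible, and so is the current block until it has run for $b_{j+1}$ steps. Every limit point is therefore a convex combination of the $\varphi^p$. The claim follows. ∎

### B Hardness

*Proof of Theorem 3.* The parameters in this proof are unrelated to those of Section 3.

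Every language in P has a public-coin interactive proof, with perfect completeness and soundness error 1/2, whose verifier uses logarithmic space and polynomial time [9]. By padding, an input to an EXPTIME problem can be translated in polynomial time into a machine with the following properties.

- It has $S$ binary tape cells, numbered from 0, and polynomially many control states, which include the head position. Here $S$ is polynomial.
- In each non-halting state, either a prover or a fair coin selects one of two transitions for the bit that is read.
- It starts and halts with an all-zero tape, and always halts within $T=2^{\mathrm{poly}}$ steps.
- Its maximal acceptance probability is 1 for positive inputs and at most 1/2 for negative inputs.

Put
$$q=\frac1{100T},\qquad K=\frac{100}q,\qquad J=\frac{2^{S+7}}{q^3},\qquad \xi=\frac1{100K(S+4)2^SJ^2}.$$

*The arena.* Rewards are written as (leader, follower). We use two gadgets.

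- $\mathrm{add}(d)$ is a vertex with a single action. With probability $\xi$ it leads to a sink with rewards $(0,-Kd/\xi)$. Otherwise the play proceeds. The *counter* of a history is the sum of the numbers $d$ met so far. It is not stored in the arena.
- $\mathrm{coin}(\alpha)$ is a follower vertex with two exits. Its *fair* action takes them with probabilities $\alpha$ and $1-\alpha$. For each exit there is also a *steering* action. It takes that exit with probability $1-\xi$, and otherwise leads to a sink with rewards $(-\xi^{-4},0)$.

The play starts with $\mathrm{coin}(q)$, whose first exit is a sink $(0,0)$. Each machine step, with the head at position $i$, is then simulated by a *round*.

1. The leader announces a bit $b$ as the content of cell $i$.
2. A $\mathrm{coin}(q)$ follows, whose first exit starts an *audit*. In an audit the leader announces bits $b_j$ for $j\ne i$, and $b_i=b$. The play passes through $\mathrm{add}(-b_j2^j)$ for each $j$ in turn and ends in a sink $(0,0)$.
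3. Without an audit, the leader or a $\mathrm{coin}(1/2)$ selects a transition for $b$. If it writes $b'$, the play passes through $\mathrm{add}((b'-b)2^i)$ to the next control state.

Accepting states are sinks $(1,0)$, and rejecting states are sinks $(0,0)$. We count the initial coin as part of the first round. A round contains at most $S+4$ gadgets, and its values $|d|$ sum to at most $2^S$. The arena has polynomial size. It is regular, because all actions at a vertex have the same rewards.

*Positive inputs.* The leader prescribes fair actions, announces true bits and follows an optimal prover. Whatever the follower does, the counter $c$ stays in $[0,2^S)$. It equals the tape content between rounds, and it is 0 at the end of an audit or of the computation.

If the play falls into the sink of $\mathrm{add}(d)$, with previous counter $c$, she pays $K(c+d)$ in every later step. She pays nothing else. Assign to the follower the amount $Kc$ at non-sinks, and his overall payoff at sinks. Fair actions preserve this amount. An addition preserves its expectation, because
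$$\xi\big(-Kd/\xi+K(c+d)\big)+(1-\xi)K(c+d)=Kc .$$
Steering multiplies its expectation by $1-\xi$. The play reaches a sink within $T$ rounds, so the profile is an ISP.

An accepting sink is reached with probability at least $1-(T+1)q-\xi(S+4)T\ge0.97$. The expected payment is at most $\xi(S+4)TK2^S\le0.01$. Hence $\operatorname{val}(\mathcal G)\ge0.9$.

*Negative inputs.* Suppose that an ISP $(\sigma,\iota)$ gives the leader more than $0.7$. Her expected payment is then below $0.3$. A steering action costs her $\xi^{-3}$ in expectation, so the probability that $\sigma$ ever prescribes one is at most $\xi^3$.

Consider the *ideal run*, in which the leader follows $\sigma$, all coins are fair, and no addition falls into its sink. Let $R$ be its number of rounds and $Z$ its final counter. Each round ends the run with probability at least $q$, so $\mathbb ER^2\le2/q^2\le J^2$. Also $|Z|\le2^SR$.

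The ideal run accepts with probability at least $0.7-\xi^3\ge0.6$. It accepts without a false announcement with probability at most 1/2. So, with probability at least $0.1$, the leader makes a false announcement at the start of some round. The first of these occurs within $T$ rounds. It is audited with probability $q$, and then $Z\neq0$. Together with the initial coin, this gives
$$\Pr(Z\ne0,\ R\le J)\ge q/10,\qquad \Pr(Z=0,\ R\le J)\ge q .$$

Let $z\le0$ be the least value of $Z$ among ideal runs with $R\le J$. Since $Z$ is an integer, these runs contribute at least $q/10$ to $\mathbb E[Z-z]$, whether $z=0$ or $z<0$. The other runs contribute at least $-2^S\,\mathbb E[R^2]/J\ge-q/64$. Therefore $\mathbb EZ-z\ge q/20$.

The follower can steer every coin along an ideal run with $Z=z$ and $R\le J$. If the $j$-th gadget of this run is $\mathrm{add}(d)$, it contributes $-Kd(1-\xi)^{j-1}$ to his expected raw payoff. This payoff is thus within $K\xi(S+4)2^SJ^2=0.01$ of $-Kz$.

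In the same way, using $\mathbb ER^2\le J^2$, always playing fairly gives him an expected raw payoff within $0.01$ of $-K\,\mathbb EZ$. Compliance differs from fair play with probability at most $\xi^3$. This changes the payoff by at most $2\xi^2K2^S\le0.01$.

Steering therefore raises his raw payoff by at least $Kq/20-0.03>4$, while he can lose at most $0.3$ in incentives. This contradicts stability. Hence $\operatorname{val}(\mathcal G)\le0.7$. ∎
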